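# Dimension versus number of instances in reductions from Hopcroft's problem to closest pair

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

*Hopcroft's problem* asks whether two sets of vectors in $\mathbb Z^d$, with $D$-bit entries, contain an orthogonal pair. It is the usual gateway to hardness in low dimension. Orthogonal Vectors reduces to it, and it reduces in turn to Bichromatic Closest Pair [Wil18, Che18]. Axiotis, Makelov and Yuan [AMY] extend this chain to the Discrete Gauss Transform.

The standard step to closest pair replaces $u$ by $uu^T$, which squares the dimension. The square root in the exponent of the Gauss transform lower bound of [AMY] comes from this step, and their Problem 4.8 asks whether dimension $O(d)$ is possible. That problem concerns a single closest pair instance. However, the first step of the chain already produces many instances, and a fine-grained reduction can afford them. So it is natural to ask: **how much dimension can be saved by producing more instances?**

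We answer this for *pairwise* reductions. These map each vector to a point in every instance, so that two vectors are orthogonal exactly when their images are close in some instance. Throughout, $C$ is a large absolute constant, $c>0$ is a small one, and $d$ is sufficiently large.

- **The trade-off.** Let $D\ge C\log d$ and $1\le s\le cd$. With $2^{sD}$ instances and $O(D)$-bit coordinates, the optimal dimension is $\Theta(d^2/s)$ (Corollary 5.2). In particular, linear dimension at this precision requires $2^{\Omega(dD)}$ instances, a fixed power of the number of all possible vectors.
- **Longer coordinates.** In the same range, $b$-bit coordinates with $D\le b\le cdD$ require dimension $\Omega(d^2D/(sb))$ (Theorem 4.3).
- **Very long coordinates.** With $t$ instances and $b$-bit coordinates, dimension $\Omega(d^2)$ is still needed whenever $D\ge Cd^2\log(dtb)$ (Theorem 4.5). The lemma behind this also answers Problem 4.8 of [AMY] negatively, even for real coordinates.

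All of these bounds are unconditional. The main tool is Lemma 4.1. It says that if a $\delta$ fraction of the entries of a rank-$r$ matrix are negative, and all magnitudes lie in $[1,K]$, then the negative entries can be made fairly dense by reweighting the rows and columns. The cost of doing so has main term $\sqrt{r\log(1/\delta)\log K}$ in the exponent.

## 2 Preliminaries

An integer has $b$ bits if its absolute value is less than $2^b$. Let $\mathcal U$ be the set of vectors in $\mathbb Z^d$ with $D$-bit entries. We write $\log$ for the binary logarithm.

**Problem 2.1** (Hopcroft's problem)**.** Given $A,B\subseteq\mathcal U$, decide whether $\langle u,v\rangle=0$ for some $u\in A$, $v\in B$.

**Problem 2.2** (Bichromatic Closest Pair)**.** Given $A,B\subseteq\mathbb Z^m$ and an integer $\rho$, decide whether $\|u-v\|_2^2\le\rho$ for some $u\in A$, $v\in B$.

**Definition 2.3** (Pairwise reduction)**.** A *$(t,m,b)$-reduction* consists of maps $f_j,g_j:\mathcal U\to\mathbb Z^m$ with $b$-bit entries and integers $\rho_j$, for $1\le j\le t$, such that for all $u,v\in\mathcal U$,

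$$\langle u,v\rangle=0\iff \|f_j(u)-g_j(v)\|_2^2\le\rho_j\ \text{ for some } j.$$

The maps need not be efficiently computable. An instance may also ignore some vectors, by sending them far away at the cost of two more bits.

### 2.1 From reductions to matrices

**Lemma 2.4.** A $(t,m,b)$-reduction gives at most $t$ matrices $M_j\in\mathbb R^{\mathcal U\times\mathcal U}$ of rank at most $m+2$, with all magnitudes in $[1,9m4^b]$, such that $\langle u,v\rangle=0$ if and only if some $M_j(u,v)$ is negative.

*Proof.* Discard the instances with $\rho_j<0$. The others have $\rho_j<4m4^b$, since otherwise every pair would be close. Take $M_j(u,v)=2\|f_j(u)-g_j(v)\|_2^2-2\rho_j-1$. □

We also use Auerbach's classical choice of a basis.

**Lemma 2.5.** A finite set of vectors spanning a space of dimension $r$ contains $r$ vectors of which every member is a linear combination with coefficients in $[-1,1]$.

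*Proof.* Choose $r$ vectors whose determinant has the largest absolute value, and apply Cramer's rule. □

## 3 Previous work

### 3.1 Williams's reduction

In our terms, the reduction of Williams [Wil18] is a $(1,O(d^2),O(D+\log d))$-reduction. It is still the step used by Saha, Xu and Ye [SXY26], who prove conditional hardness in every efficiently constructible superconstant dimension. The same squaring bounds sign-rank in terms of support-rank [GHIS25]. Guessing partial sums at the cost of more instances, as we do in Section 5, is a standard device and appears in [Wil18, Che18].

We know of no published superlinear lower bound on the dimension, even for one instance.

### 3.2 Large rectangles in low-rank matrices

Let $M$ have fixed rank $r$, and let a $\delta$ fraction of its entries be negative. The density theorem of Fox, Pach and Suk [FPS16] gives an all-negative rectangle of relative size $\delta^{O(r)}$. For our question this yields a bound of only about $d/s$.

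Square roots in the exponent come from work on the log-rank conjecture. For Boolean matrices, Lovett [Lov16] and then Sudakov and Tomon [ST23] found monochromatic rectangles of relative size $2^{-O(\sqrt r\log r)}$ and $2^{-O(\sqrt r)}$, respectively. For entries in $\{0,\dots,K\}$, Hunter, Milojević, Sudakov and Tomon [HMST24] obtain constant rectangles of relative size $2^{-O(K\sqrt r)}$. Here $K$ is exponential in $D$, and the rectangle must capture a prescribed sparse set, so these results do not suffice. Lemma 4.1 handles both difficulties, in exchange for making the set dense rather than complete.

### 3.3 Entropy methods

We replace an iteration by the minimizer of a penalized entropy functional, as Gowers, Green, Manners and Tao do in [GGMT25]. The link between second variations of mutual information and singular values is familiar from the study of maximal correlation [AGKN13]. The balance between our two penalties was suggested by Eldan's stochastic localization [Eld13]. No theorem from these papers is used below.

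## 4 The hardness of reducing the dimension

### 4.1 Making the negative entries dense

For a distribution $P$ and a function $Q$, write $P(Q)$ for the expectation of $Q$. Relative entropy $\mathrm{KL}$ uses natural logarithms.

**Lemma 4.1.** Let $X,Y$ be finite, and let $M\in\mathbb R^{X\times Y}$ have rank at most $r$ and all magnitudes in $[1,K]$. Suppose that the set $E$ of negative entries has density $\delta>0$. For $\alpha\in[8,16r]$, define $\Gamma$ by

$$\ln\Gamma=\alpha\ln\frac1\delta+\frac{1600r}{\alpha}\ln(15K).$$

Then there are distributions $\mu$ on $X$ and $\nu$ on $Y$ with $\max\mu\le\Gamma/|X|$, $\max\nu\le\Gamma/|Y|$ and

$$(\mu\times\nu)(E)\ge 2^{-38}r^{-6}.$$

*Proof.* Put $\beta=1600r/\alpha\ge100$ and $\eta=1/(8\alpha^2r)$, and let $P_0$ be uniform on $X\times Y$. For a distribution $\pi$ supported in $E$, let $\mu,\nu$ be its marginals and let $P=\mu\times\nu$. Let $\kappa$ be the maximum of $|M|$ on the support of $P$. Define

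$$F(\pi)=\alpha\,\mathrm{KL}(\pi\|P_0)-(\alpha-1)\,\mathrm{KL}(P\|P_0),\qquad W(\pi)=P(|M|)+\eta\kappa .$$

The function $F+\beta\ln W$ is lower semicontinuous, so it has a minimizer $\pi$. We show that its marginals have the required properties. The idea is that if $E$ were still sparse, we could shrink $W$ by a large factor at little cost in $F$.

The uniform distribution on $E$ has $F\le\alpha\ln(1/\delta)$ and $W\le2K$. Since always $W\ge1$, and $2e^2<15$, the minimizer satisfies

$$F(\pi)+2\beta\le\ln\Gamma. \tag{1}$$

From now on let $W=W(\pi)$ and $\Lambda=\beta/W$. Among distributions with the same support as $\pi$, the value of $\kappa$ is constant. By concavity of the logarithm, $\pi$ therefore minimizes

$$F+\Lambda P(|M|) \tag{2}$$

among these distributions.

**First variation.** On the support of $\pi$, define

$$G=\alpha\ln\frac{\pi}{P_0}-(\alpha-1)\ln\frac{P}{P_0}=(\alpha-1)\ln\frac{\pi}{P}+\ln\frac{\pi}{P_0}.$$

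Stationarity of (2) says that

$$G(x,y)+\Lambda\,\nu(|M(x,\cdot)|)+\Lambda\,\mu(|M(\cdot,y)|)$$

is constant on this support. Averaging over $\pi$ shows that the constant is $F(\pi)+2\Lambda P(|M|)$. Hence

$$G(x,y)\le F(\pi)+2\beta. \tag{3}$$

Fix $x$ and average the second expression for $G$ over $y\sim\pi(\cdot\mid x)$. The result is $\ln(|X|\mu(x))$ plus a nonnegative combination of relative entropies. So (1) and (3) give $\mu(x)\le\Gamma/|X|$, and the same argument applies to $\nu$.

We record a second consequence of (3). Let $\pi'$ be $\pi$ conditioned on an event of probability $\theta>0$, and let $P'$ be the product of its marginals. Then

$$\mathrm{KL}(\pi'\|P_0)=\pi'\!\left(\ln\frac{\pi}{P_0}\right)+\ln\frac1\theta,\qquad 
\mathrm{KL}(P'\|P_0)\ge P'\!\left(\ln\frac{P}{P_0}\right)=\pi'\!\left(\ln\frac{P}{P_0}\right).$$

The last equality holds because $\ln(P/P_0)$ is a function of $x$ plus a function of $y$. Therefore

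$$F(\pi')\le F(\pi)+2\beta+\alpha\ln(1/\theta). \tag{4}$$

It remains to bound $P(E)$. We have $\eta/(2\beta)=1/(25600\,\alpha r^2)\ge2^{-19}r^{-3}$, so suppose for a contradiction that $\sqrt{P(E)}\le\eta/(2\beta)$. Then

$$\big\|\,|M|-M\,\big\|_{L^2(P)}\le2\kappa\sqrt{P(E)}\le\frac{\eta\kappa}{\beta}\le\frac1\Lambda. \tag{5}$$

**Second variation.** For $\phi\in L^2(\mu)$ and $\psi\in L^2(\nu)$, write $M[\phi,\psi]=P\big(\phi(x)M(x,y)\psi(y)\big)$. Take the singular value decomposition

$$\frac{\pi(x,y)}{P(x,y)}=1+\sum_i\tau_i\,\phi_i(x)\psi_i(y),$$

where $\tau_i>0$ and the $\phi_i$ and the $\psi_i$ are orthonormal families of mean-zero functions. Then

$$\pi(M)-P(M)=\sum_i\tau_i\,M[\phi_i,\psi_i]. \tag{6}$$

Given a pair $z=(\phi,\psi)$ of mean-zero functions, perturb $\pi$ to $\pi\cdot\big(1+\varepsilon(\phi(x)+\psi(y))\big)$. The marginals become $\mu(1+\varepsilon\hat\phi)$ and $\nu(1+\varepsilon\hat\psi)$, where

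$$\hat\phi=\phi+\sum_i\tau_i\langle\psi_i,\psi\rangle\phi_i,\qquad \hat\psi=\psi+\sum_i\tau_i\langle\phi_i,\phi\rangle\psi_i .$$

Put $w=(\hat\phi,\hat\psi)$. At $\varepsilon=0$, the second derivatives of $\mathrm{KL}(\pi\|P_0)$, $\mathrm{KL}(P\|P_0)$ and $P(|M|)$ are, respectively,

$$\pi\big((\phi+\psi)^2\big)=\langle z,w\rangle,\qquad \|w\|^2,\qquad 2\,|M|[\hat\phi,\hat\psi].$$

The second derivative of (2) is nonnegative. By (5) and Cauchy–Schwarz, replacing $|M|$ by $M$ changes $2\Lambda|M|[\hat\phi,\hat\psi]$ by at most $\|w\|^2$. Thus

$$2\Lambda\,M[\hat\phi,\hat\psi]\ge(\alpha-2)\|w\|^2-\alpha\langle z,w\rangle. \tag{7}$$

Let $\tau_0=2/(\alpha-2)\le1/3$. We treat large and small singular values separately.

If $\tau_i\ge\tau_0$, take $z=(\phi_i,\psi_i)$, so that $w=(1+\tau_i)z$. Then (7) gives

$$\Lambda M[\phi_i,\psi_i]\ge\alpha-2-\frac{\alpha}{1+\tau_i}\ge0.$$

So these terms of (6) are nonnegative.

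Let $U$ and $V$ be the spans of the $\phi_i$ and of the $\psi_i$ with $\tau_i<\tau_0$. On $U\oplus V$ the map $z\mapsto w$ is symmetric, with eigenvalues $1\pm\tau_i\ge(\alpha-4)/(\alpha-2)$. So every $w\in U\oplus V$ occurs, with $\langle z,w\rangle\le\frac{\alpha-2}{\alpha-4}\|w\|^2$. Apply (7) to $w=(\hat\phi,\pm\hat\psi)$ for unit vectors $\hat\phi\in U$, $\hat\psi\in V$. This shows that the form $M[\cdot,\cdot]$ on $U\times V$ has operator norm at most

$$\frac{4(\alpha-2)}{\Lambda(\alpha-4)}.$$

Its rank is at most $r$, so its trace norm is at most $r$ times this quantity. The trace norm bounds the sum of the $|M[\phi_i,\psi_i]|$ with $\tau_i<\tau_0$. Hence (6) gives

$$P(M)-\pi(M)\le\frac{8r}{\Lambda(\alpha-4)}\le\frac{16r}{\alpha\beta}\,W=\frac W{100}.$$

Now $\pi(M)<0$, because $\pi$ is supported in $E$. Using (5) once more,

$$P(|M|)\le P(M)+\frac W\beta\le\frac W{50}. \tag{8}$$

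**Trimming.** Let $\omega(y)=\mu(|M(\cdot,y)|)$. Apply Lemma 2.5 to the normalized columns $M(\cdot,y)/\omega(y)$, and let $\ell(x)$ be the sum of the absolute values of the chosen columns at $x$. Then

$$|M(x,y)|\le\ell(x)\,\omega(y),\qquad \mu(\ell)\le r,\qquad \nu(\omega)=P(|M|).$$

Let $\pi'$ be $\pi$ conditioned on the event that $\ell(x)\le2\alpha r$ and $\omega(y)\le2\alpha P(|M|)$. By Markov's inequality this event has probability at least $1-1/\alpha\ge7/8$. So the marginals of $\pi'$ are at most $8/7$ times those of $\pi$, and $|M|\le4\alpha^2rP(|M|)$ on the product of their supports. With (8),

$$W(\pi')\le\left(\frac{64}{49}+\frac12\right)P(|M|)\le\frac W{25}.$$

By (4), $F(\pi')\le F(\pi)+2\beta+2$. Since $\beta\ln25>2\beta+2$, the distribution $\pi'$ has a smaller value of $F+\beta\ln W$ than $\pi$. This is a contradiction. □

**Corollary 4.2.** The conclusion of Lemma 4.1 holds with

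$$\ln\Gamma=O\!\left(\sqrt{r\,\ln(1/\delta)\,\ln(15K)}+\ln(1/\delta)+\ln(15K)\right).$$

*Proof.* The case $\delta=1$ is trivial. Otherwise take the point $\alpha\in[8,16r]$ closest to $\sqrt{r\ln(15K)/\ln(1/\delta)}$. □

### 4.2 From dense rectangles to the trade-off

We now apply Corollary 4.2 to the instance that detects the most orthogonal pairs.

**Theorem 4.3.** Let $d\ge C$, $D\ge C\log d$, $1\le s\le cd$ and $D\le b\le cdD$. Every $(t,m,b)$-reduction with $t\le2^{sD}$ satisfies

$$m\ge c\,\frac{d^2}{s}\cdot\frac Db .$$

*Proof.* We may assume $m\le d^2$. Choose a prime $p$ with $2^D<p<2^{D+1}$, and let

$$X=Y=\{-\tfrac{p-1}2,\dots,\tfrac{p-1}2\}^d\subseteq\mathcal U.$$

First we check that orthogonal pairs are not too rare. For uniform $u,v\in X$ and even $d$, the inner product is a difference of two independent, identically distributed variables. Each takes at most $dp^2$ values, so they agree with probability at least $1/(dp^2)$. For odd $d$ we also require $u_d=0$. In both cases the orthogonal pairs have density at least $1/(dp^3)$.

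Thus one of the matrices of Lemma 2.4, restricted to $X\times Y$, has a set $E$ of negative entries of density $\delta\ge1/(tdp^3)$. Here $\ln(1/\delta)=O(sD)$, the rank is at most $r=m+2$, and $\ln(15K)=O(b)$. Corollary 4.2 gives distributions $\mu,\nu$, each bounded by $\Gamma p^{-d}$, with

$$\ln\Gamma=O\big(\sqrt{msDb}+sD+b\big),\qquad (\mu\times\nu)(E)\ge2^{-38}r^{-6}\ge\frac2p .$$

The last inequality uses $p>2^D\ge d^C$.

On the other hand, every pair in $E$ is orthogonal modulo $p$. Identify $X$ with $\mathbb F_p^d$. For $a\not\equiv0$, the matrix with entries $e^{2\pi i a\langle u,v\rangle/p}$ has operator norm $p^{d/2}$. Averaging over $a\in\mathbb F_p$ gives

$$(\mu\times\nu)(E)\le\frac1p+p^{d/2}\|\mu\|_2\|\nu\|_2\le\frac1p+\Gamma p^{-d/2},$$

where $\|\cdot\|_2$ is the Euclidean norm. Hence $\Gamma\ge p^{d/2-1}$, and so

$$dD=O\big(\sqrt{msDb}+sD+b\big).$$

For small $c$ the last two terms can be absorbed into the left side. Squaring proves the theorem. □

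Equivalently, in this range the length $mb$ of an output point and the length $dD$ of an input vector satisfy $mb\cdot sD=\Omega((dD)^2)$.

### 4.3 A lower bound for very long coordinates

Theorem 4.3 weakens as $b$ grows. We now give a separate argument, which tolerates far longer coordinates but fewer instances. It rests on a small configuration.

**Lemma 4.4.** Let $L,L'$ be disjoint sets of size $k\ge2$, and let $\varepsilon=k^{-3}$. For $i\in L$ and $j\in L'$, let $\phi_{ij}:\{0,1\}^{L\cup L'}\to\mathbb R$ satisfy

$$|\phi_{ij}(z)|\le\varepsilon\ \text{ if } z_i=z_j,\qquad \phi_{ij}(z)\ge1\ \text{ if } z_i\ne z_j .$$

Then these functions span a space of dimension at least $k^2/108$.

*Proof.* Suppose the dimension is $r<k^2/108$. Regard the pairs $ij$ as edges of a complete bipartite graph, and $z$ as a set of vertices. For each vertex set $S$, use Lemma 2.5 to fix a set $G_S$ of at most $r$ edges inside $S$ whose functions generate those of all edges inside $S$, with coefficients in $[-1,1]$.

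Put $h=\lfloor(k+1)/2\rfloor$ and $h'=k+1-h$. Then $h'\ge h$ and $\gamma:=r/(hh')<1/27$. Choose a uniform set $Z$ with $h$ vertices on each side, and a uniform edge $ij$ inside $Z$. Let $\bar Z$ be the complement of $Z$, and let $S=\bar Z\cup\{i,j\}$. Call $(Z,ij)$ *good* if $ij\notin G_S$. Given $S$, the edge $ij$ is uniform among $h'^2$ edges, so $(Z,ij)$ is good with probability at least $1-\gamma$.

For any vertex $v\in Z$, let $V_{Z,v}$ be the span of the functions of the edges of $G_{\bar Z\cup\{v\}}$ that contain $v$. Given the set $\bar Z\cup\{i\}$, the vertex $i$ is uniform among $h'$ vertices. Therefore

$$\mathbb E\dim V_{Z,i}\le r/h'=\gamma h, \tag{9}$$

and likewise for $j$.

Suppose $(Z,ij)$ is good, and consider only sets $z\subseteq Z$. Expand $\phi_{ij}$ over $G_S$. Let $\chi_{ij}$ collect the terms whose edge contains $i$, and $\chi_{ji}$ those whose edge contains $j$. All other edges lie inside $\bar Z$, so

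$$|\phi_{ij}-\chi_{ij}-\chi_{ji}|\le r\varepsilon.$$

Also $|\chi_{ji}(z)|\le r\varepsilon$ when $j\notin z$.

Next expand each of the at most $k$ terms of $\chi_{ij}$ over $G_{\bar Z\cup\{i\}}$, and drop the edges inside $\bar Z$. This gives $\psi_{ij}\in V_{Z,i}$ with $|\psi_{ij}-\chi_{ij}|\le kr\varepsilon$. Define $\psi_{ji}\in V_{Z,j}$ symmetrically. Each error so far is below $1/100$, so:

- (a) If $i\in z$ and $j\notin z$, then $\psi_{ij}(z)>1/2$. The same holds with $i$ and $j$ exchanged.
- (b) If $i,j\in z$, then $\psi_{ij}(z)\le1/2$ or $\psi_{ji}(z)\le1/2$.

For $i\in z\subseteq Z$, let $J_{Z,i}(z)$ be the set of $j$ such that $(Z,ij)$ is good and $\psi_{ij}(z)\le1/2$. By (a), $J_{Z,i}(z)\subseteq z$. By (b), after possibly exchanging the two sides, a uniform $z\subseteq Z$ containing $i$ and $j$ has $j\in J_{Z,i}(z)$ with probability at least $(1-\gamma)/2$. So for a uniform $z\subseteq Z$ containing $i$,

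$$\mathbb E\,|J_{Z,i}(z)|\ge h(1-\gamma)/4>0.24\,h. \tag{10}$$

Now fix $Z$ and $i$, and let $q=\dim V_{Z,i}$. Evaluation at $z$ is a point of the $q$-dimensional dual space, and $J_{Z,i}(z)$ records which of at most $h$ halfspaces contain it. So this set takes at most

$$\sum_{l\le q}\binom hl\le2^{h\,\mathrm H(\min(q/h,\,1/2))}$$

values, where $\mathrm H$ is the binary entropy. A given value $J$ has probability at most $2^{-|J|}$, since it requires $J\subseteq z$. Hence the expected size of $J_{Z,i}(z)$ is at most its entropy, which is at most $h\,\mathrm H(\min(q/h,1/2))$. By (9) and concavity,

$$\mathbb E\,|J_{Z,i}(z)|\le h\,\mathrm H(1/27)<0.23\,h.$$

This contradicts (10). □

This already settles Problem 4.8 of [AMY]. Take $A=\{e_i-e_j: i\in L,\ j\in L'\}$ and $B=\{0,1\}^{2k}$. Suppose maps $f,g$ into $\mathbb R^m$ attain the maximum of $\langle f(u),g(v)\rangle$ exactly on the orthogonal pairs. Subtract the inner products from this maximum and rescale. Lemma 4.4 then gives $m+1\ge k^2/108$.

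A general reduction has no exact ties, and it spreads the orthogonal pairs over many instances. We deal with both issues by pigeonholing.

**Theorem 4.5.** If $d\ge C$ and $D\ge Cd^2\log(dtb)$, then every $(t,m,b)$-reduction has $m\ge cd^2$.

*Proof.* Assume $m\le d^2$, and take the matrices $M_j$ of Lemma 2.4. Let $k=\lfloor(d-1)/2\rfloor$ and $\varepsilon=k^{-3}$. We use the first $2k+1$ coordinates.

Choose a prime $q$ between $(kt)^{k+1}$ and $2(kt)^{k+1}$. Every $t$-coloring of the edges of $K_{q,q}$ contains a monochromatic $K_{k,k}$. Indeed, fix $kt$ left vertices. Each right vertex sees $k$ of them in one color, and there are at most $t(kt)^k$ choices of the color and the $k$ vertices.

For $a\in\mathbb F_q$, let $w_a\in\{0,\dots,q-1\}^k$ represent $(1,a,\dots,a^{k-1})$. Any $k$ of these vectors are linearly independent. For $x\in\{1,\dots,N\}^{2k}$, with $N$ chosen below, define

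$$u_x=(x,1),\qquad n_{aa'}=(w_a,-w_{a'}),\qquad v_{aa'}(x)=\big(n_{aa'},\,-\langle n_{aa'},x\rangle\big).$$

Each $v_{aa'}(x)$ is orthogonal to $u_x$. Color the edge $aa'$ by an index $j$ with $M_j(u_x,v_{aa'}(x))<0$, and pick a monochromatic $K_{k,k}$, with color $j$ and sides $L,L'$. The *type* of $x$ consists of $j,L,L'$ and the integers

$$\big\lfloor\log_{1+\varepsilon}|M_j(u_x,v_{aa'}(x))|\big\rfloor\qquad(a\in L,\ a'\in L').$$

There are $2^{O(d^2\log(dtb))}$ types.

Fix $L,L'$, regarded as disjoint sets. Let $\Delta\neq0$ be the determinant of the matrix with rows $(w_a,0)$ and $(0,w_{a'})$. For each nonzero $z\in\{0,1\}^{L\cup L'}$, Cramer's rule gives a nonzero integer vector $y_z$ with

$$\langle n_{aa'},y_z\rangle=\Delta(z_a-z_{a'})\quad(a\in L,\ a'\in L'),\qquad \|y_z\|_1\le2^{O(d^2\log(dt))}.$$

The grid splits into at most $\|y_z\|_1N^{2k-1}$ arithmetic progressions with difference $y_z$.

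Call $x$ *lonely* if, for the sets $L,L'$ of its type and some $z$, it is the only point of that type on its progression with difference $y_z$. The number of lonely points is at most

$$(\text{number of types})\cdot4^k\cdot\max\|y_z\|_1\cdot N^{2k-1}.$$

This is less than $N^{2k}$ for a suitable $N=2^{O(d^2\log(dtb))}$. By the assumption on $D$, all our vectors then lie in $\mathcal U$.

Take a point $x$ that is not lonely. For each $z\ne0$ choose a point $x^z=x+\lambda_zy_z$ of the same type, with $\lambda_z\ne0$, and put $x^0=x$. Define

$$\phi_{aa'}(z)=1+\frac{M_j(u_{x^z},v_{aa'}(x))}{|M_j(u_x,v_{aa'}(x))|}.$$

If $z_a\ne z_{a'}$, the vectors in the numerator are not orthogonal, so $\phi_{aa'}(z)>1$. If $z_a=z_{a'}$, then $v_{aa'}(x)=v_{aa'}(x^z)$. Since $x^z$ and $x$ have the same type, the numerator is negative and its magnitude is within a factor $1+\varepsilon$ of the denominator. So $|\phi_{aa'}(z)|\le\varepsilon$.

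These functions span a space of dimension at most $m+3$. Lemma 4.4 gives $m+3\ge k^2/108$. □

### 4.4 Barriers to improving the lower bound

For $O(D)$-bit coordinates, Theorem 4.3 cannot be improved by more than a constant factor, as the next section shows. We have not determined the optimal dimension when $b$ is much larger than $D$ and, at the same time, $t$ is too large for Theorem 4.5. It may still be $\Theta(d^2/s)$. Proving this by our method would require a much weaker dependence on $K$ in Lemma 4.1.

Our bounds apply only to pairwise reductions. They do not cover reductions that combine several input vectors into one point, and they are not running time lower bounds for closest pair or for the Gauss transform.

## 5 Reductions that meet the bound

The matching construction guesses the inner product block by block, and then applies Williams's squaring within each block.

**Lemma 5.1.** For every integer $1\le q\le d$ there is a $(t,m,b)$-reduction with

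$$t\le(2d4^D+1)^{q-1},\qquad m=O(d^2/q),\qquad b=O(D+\log d).$$

*Proof.* Split each vector $u$ into blocks $u^1,\dots,u^q$ of length at most $\lceil d/q\rceil$. Make one instance for every $\sigma\in\mathbb Z^q$ with $|\sigma_i|\le d4^D$ and $\sum_i\sigma_i=0$. Put

$$F(u)=\bigoplus_i(u^i,1)^{\otimes2},\qquad G(v)=\bigoplus_i(v^i,-\sigma_i)^{\otimes2}.$$

These vectors have dimension $O(d^2/q)$, and

$$Q:=\langle F(u),G(v)\rangle=\sum_i\big(\langle u^i,v^i\rangle-\sigma_i\big)^2$$

is a nonnegative integer. It vanishes for some $\sigma$ exactly when $\langle u,v\rangle=0$.

Let $R=2^{O(D+\log d)}$ be a positive integer bounding all $\|F(u)\|_2^2$ and $\|G(v)\|_2^2$, and let $\lambda=3R$. Define

$$f(u)=\Big(\lambda F(u),\ \big\lfloor\lambda\sqrt{R-\|F(u)\|_2^2}\big\rfloor,\ 0\Big),\qquad
g(v)=\Big(-\lambda G(v),\ 0,\ \big\lfloor\lambda\sqrt{R-\|G(v)\|_2^2}\big\rfloor\Big).$$

Both squared norms lie between $\lambda^2R-2\lambda\sqrt R$ and $\lambda^2R$. So $\|f(u)-g(v)\|_2^2$ equals $2\lambda^2(R+Q)$ minus a quantity in $[0,2\lambda^2)$. It is at most $\rho=2\lambda^2R$ exactly when $Q=0$.

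**Running time:** Each image takes $\mathrm{poly}(d,D)$ time, so $n$ vectors are reduced in $nt\cdot\mathrm{poly}(d,D)$ time. □

**Corollary 5.2.** There is a constant $C_0$ such that the following holds for all sufficiently large $d$, all $D\ge C\log d$ and all $1\le s\le cd$. The least dimension of a pairwise reduction with at most $2^{sD}$ instances and $C_0D$-bit coordinates is $\Theta(d^2/s)$.

*Proof.* The lower bound is Theorem 4.3. For the upper bound, note that $2d4^D+1\le2^{5D}$ and apply Lemma 5.1 with $q=\lceil s/5\rceil$. □

For example, suppose the vectors have $dD=a\log n$ bits in total and we can afford $n^{\varepsilon}$ instances. Then $s=\varepsilon d/a$. Within the range of Corollary 5.2, the optimal dimension is $\Theta(ad/\varepsilon)$.
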